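# THE EFFECTIVE FOLLOW-UP OF ACCELERATED FAILURE TIME CURE MODELS WITH KERNEL MIXTURE ERRORS

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Every trial stops at a finite time, and a cure model must decide how many of the remaining patients will fail later. We determine how far the data can settle this question when the log failure time of susceptible subjects is a nonparametric location mixture of a known kernel. Censoring is independent, with a known law and a finite endpoint. The characteristic function of the kernel satisfies smoothness and monotonicity conditions that cover the normal, extreme value, logistic and Laplace kernels.

A sample of size $n$ extends the follow-up, on the log scale, by an explicit amount $h_n$, a truncated logarithmic integral of this characteristic function. The minimax risk for the survival curve passes from $0$ to $1/2$ in a window of bounded width around this horizon, and we identify its limit. If the mixing distribution has variance $\sigma_H^2$ and bounded mean, the cure fraction has a uniformly consistent estimator if and only if $h_n\to\infty$. Its minimax risk is then asymptotic to $\sigma_H^2/(2h_n^2)$, which is of order $1/\log n$ for lognormal mixtures and $1/(\log\log n)^2$ for Weibull mixtures. In the regression model with a normal, extreme value or logistic kernel, a Dirichlet process posterior recovers group survival curves up to the horizon when the true mixing distribution has an exponential left tail.

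*Keywords and phrases:* Insufficient follow-up; Long-term survival; Minimax risk; Mixture density; Outer function; Posterior consistency.

*AMS Classification:* 62N02; 62C20; 62G20

## 1 Introduction

A cure fraction is the limit of a survival curve at infinity, but it is estimated from a study of finite length. Consider the cure rate accelerated failure time (CRAFT) model of Ghosh and Krachey (2021). Its error distribution is a nonparametric mixture of normal densities, and the variance of the mixing distribution is tied to that of the kernel. Their proof of posterior consistency assumes a compactly supported mixing distribution, and it identifies the cure fraction by letting the observation time tend to infinity. In their simulations the censoring time is bounded. They found a bias in the incidence intercept, and dealt with it by declaring cured all subjects censored after the last observed failure. This raises the question of how much such a model can learn about events after the end of the study.

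With an unrestricted latency distribution, the Kaplan–Meier plateau is consistent only under sufficient follow-up (Maller and Zhou, 1992), and the zero-tail constraint of Taylor (1995) imposes this condition. Escobar-Bach and Van Keilegom (2019), Escobar-Bach et al. (2022) and Beirlant et al. (2025) correct the plateau by extreme value approximations, which require follow-up to reach into the tail. Tai and Aragam (2023) learn finite normal mixtures with bounded means from censored data.

The closest mathematical results concern extrapolation from noisy values. Brown and Grabovsky (2024) found the exact stability exponent for mixtures of exponentials at a fixed point beyond the data. Batenkov et al. (2019) found optimal extrapolation ranges for entire functions observed through a decaying window. For Poisson mixtures, Orlitsky et al. (2016) showed that the number of unseen species can be predicted over a range larger by a factor of order $\log n$; see also Polyanskiy and Wu (2019).

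Our main tool is the outer function of classical prediction theory (Wiener, 1949; Dym and McKean, 1976). There, divergence of the Szegő–Krein logarithmic integral characterizes perfect prediction from a noiseless past. Dokuchaev (2010) gives related results for the outputs of Gaussian filters.

In this paper we show that this integral, truncated at the noise level $n^{-1/2}$, is the additional follow-up supplied by $n$ patients. We obtain the limiting minimax risk at the resulting horizon for a general class of kernels, and from it the minimax risk for the cure fraction with its exact constant. The main step in the lower bounds is to hide a whole group of late failures while rearranging only a small amount of mass elsewhere. To our knowledge these results are new.

Section 2 defines the model and the horizon. Sections 2.1, 2.2 and 2.3 treat the survival curve, the cure fraction and the posterior distribution. Section 3 evaluates the results for standard kernels, and Section 4 concludes. The proofs are in the Appendices.

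## 2 The Mixture Cure Model under Bounded Follow-up

We begin without covariates. Let $Y=\log T$, where $Y=\infty$ for a cured subject. A subject is susceptible with probability $p$. In that case $Y$ is the sum of a location $\mu\sim H$ and an independent error with known density $k$ and distribution function $K$. With $\nu=pH$,

$$F_\nu(y)=P(Y\le y)=\int K(y-\mu)\,\nu(d\mu). \tag{2.1}$$

The parameter $\nu$ is a measure of mass at most one. The survival function is $1-F_\nu(\log t)$ and the cure fraction is $1-\nu(\mathbb R)$. Let $U$ be the log censoring time. We observe $n$ independent copies of $\min(Y,U)$ and $\Delta=I(Y\le U)$.

Write $\hat g(\omega)=\int e^{-i\omega y}g(y)\,dy$, and similarly for measures. We make two assumptions.

(A1) $U$ is independent of $Y$, and its law is known and has a finite right endpoint $\tau$.

(A2) The density $k$ is bounded, $\hat k$ has no zeros, and $w=-\log|\hat k|$ is strictly increasing on $[0,\infty)$. The function $\log\hat k$ is infinitely differentiable, and each of its derivatives of order at least two is bounded.

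Assumption (A1) covers administrative censoring and uniform censoring times.

**Definition 2.1** (Horizon). For $\Omega>0$ let

$$h(\Omega)=\frac1\pi\int_{-\infty}^{\infty}\frac{\min\{w(\omega),w(\Omega)\}}{\omega^2}\,d\omega=\frac2\pi\int_0^\Omega\frac{w'(\omega)}{\omega}\,d\omega. \tag{2.2}$$

Let $\Omega_n>0$ solve $|\hat k(\Omega_n)|=n^{-1/2}$, and put $h_n=h(\Omega_n)$. We call $\tau+h_n$ the horizon.

The sequence $h_n$ increases to $h_\infty=\pi^{-1}\int w(\omega)\omega^{-2}d\omega\le\infty$.

### 2.1 Extrapolation of the Survival Curve

Let
$$R_n(y)=\inf_{\hat\psi}\sup_\nu E_\nu|\hat\psi-F_\nu(y)|,$$
where the infimum is over all estimators. The constant estimator $1/2$ shows that $R_n(y)\le1/2$.

To describe the limit of $R_n$, call a function *causal* if it vanishes on $(-\infty,0)$. Let $\mathbb H^2$ be the set of Fourier transforms of causal functions in $L^2$. For bounded even $g$ and $\operatorname{Re}s>0$ put
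$$P[g](s)=\frac1\pi\int g(\xi)\frac{s}{s^2+\xi^2}\,d\xi .$$
With $v(\omega)=w(\omega)/\omega^2$, and using boundary values of $P[v]$, define
$$B(\omega)=\exp\{-\omega^2P[v](i\omega)\}\big/\hat k(\omega).$$
This function has modulus one. Let $\mathcal I$ be the set of finite signed measures $m$ such that $\hat m\bar B/(1+i\omega)\in\mathbb H^2$. These turn out to be the perturbations, centred at the horizon, that the data cannot detect. Finally, let

$$\rho(u)=\frac12\sup\Big\{\int K(u-\mu)\,m(d\mu):\ m\in\mathcal I,\ m^+(\mathbb R)\le1,\ m^-(\mathbb R)\le1\Big\}. \tag{2.3}$$

**Theorem 1.** *Under (A1) and (A2),*
$$\sup_{u\in\mathbb R}|R_n(\tau+h_n+u)-\rho(u)|\to0 .$$
*The function $\rho$ is continuous and nondecreasing, with limits $0$ at $-\infty$ and $1/2$ at $+\infty$. For the $N(0,\sigma^2)$ kernel,*
$$h_n=\frac2\pi\,\sigma\sqrt{\log n},\qquad \rho(u)=\frac12\Phi(u/\sigma).$$

Thus the survival probability at log time $y_n$ has a uniformly consistent estimator if and only if $y_n-\tau-h_n\to-\infty$. If this difference tends to $+\infty$, no estimator improves asymptotically on the worst-case risk of the constant $1/2$. The censoring law matters only through its endpoint.

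### 2.2 Estimation of the Cure Fraction

Mass placed far enough to the right cannot be told from cure, so a uniform result needs a restriction on the tail of $H$. We consider three classes.

- $\mathcal V$ consists of all $\nu=pH$ with $0<p\le1$, $\operatorname{var}(H)=\sigma_H^2>0$, and the mean of $H$ in a given bounded interval with nonempty interior.
- $\mathcal T$ consists of all $\nu$ with $\nu(x,\infty)\le\Psi(x)$ for every $x$. Here $\Psi:\mathbb R\to(0,1]$ is nonincreasing, tends to zero, and is regularly varying at $+\infty$.
- $\mathcal M$ consists of all $\nu$ with $\int e^{\kappa\mu}\nu(d\mu)\le\Lambda$, for given $\kappa,\Lambda>0$. For the normal kernel this is a bound on $E(T^\kappa;T<\infty)$.

For a class $\mathcal C$, let $R_n^{\rm cure}(\mathcal C)=\inf_{\hat p}\sup_{\nu\in\mathcal C}E_\nu|\hat p-\nu(\mathbb R)|$.

**Theorem 2.** *Assume (A1) and (A2).*

*(a) If $h_\infty=\infty$, then*
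$$R_n^{\rm cure}(\mathcal V)\sim\frac{\sigma_H^2}{2h_n^2},\qquad R_n^{\rm cure}(\mathcal T)\sim\frac12\Psi(h_n).$$

*(b) If $h_\infty<\infty$, both risks are bounded away from zero.*

*(c) For the $N(0,\sigma^2)$ kernel, $R_n^{\rm cure}(\mathcal M)$ lies between two positive constant multiples of $\exp\{-(2/\pi)\kappa\sigma\sqrt{\log n}\}$ for all large $n$.*

In (a), the risk is half the largest mass that the class allows beyond the horizon.

The identifying constraint of the CRAFT model is $\sigma_H^2=k_0\sigma^2$, where $\sigma^2$ is the variance of the normal kernel and $k_0$ is chosen by the analyst. For fixed $\sigma$, part (a) gives

$$R_n^{\rm cure}(\mathcal V)\sim\frac{\pi^2k_0}{8\log n}. \tag{2.4}$$

The constant $k_0$ therefore determines the attainable accuracy, while $\sigma$ and $\tau$ have no first-order effect. The lower bounds use mixing distributions that are not confined to a fixed compact set, and they do not apply under that further restriction.

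### 2.3 Consistency of the Posterior Distribution up to the Horizon

Let $k$ now be the standard normal, extreme value or logistic density. With covariates $z$, a logistic incidence model $p(\gamma,z)$ and $\theta=(\beta,\gamma,\sigma,H)$, put
$$F_\theta(y\mid z)=p(\gamma,z)\int K\Big(\frac{y-\beta^\intercal z-\mu}{\sigma}\Big)dH(\mu).$$

(A3) The covariate $Z$ is bounded and has law $Q$, and $U$ is independent of $(Y,Z)$.

(A4) The prior of $(\beta,\gamma,\sigma)$ is supported on a compact rectangle $\Theta$, where it has a density bounded away from zero. The smallest value of $\sigma$ in $\Theta$ is $\sigma_0>0$. Independently, $H$ has a Dirichlet process prior whose finite base measure $\alpha$ has a density at least $c_1e^{-c_2\mu^2}$, for some $c_1,c_2>0$.

For a set $A$ with $Q(A)>0$, such as a treatment arm, let $F_\theta(y\mid A)$ be the average of $F_\theta(y\mid Z)$ given $Z\in A$. Let $h_n$ be computed for the kernel at scale $\sigma_0$.

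**Theorem 3.** *Assume (A1), (A3) and (A4), and fix $A$ and $\Lambda<\infty$. There are $c,C>0$ such that the expected posterior probability of*

$$\Big\{\theta:\ \sup_{y\le\tau+h_n-x}|F_\theta(y\mid A)-F_{\theta_*}(y\mid A)|\le Ce^{-cx^2}\ \text{ for all }0\le x\le h_n\Big\} \tag{2.5}$$

*tends to one, uniformly over true values $\theta_*$ with $(\beta_*,\gamma_*,\sigma_*)\in\Theta$ and $\int e^{-\mu}dH_*(\mu)\le\Lambda$.*

No condition is placed on the right tail of $H_*$. The theorem suggests an alternative to the zero-tail constraint, namely to read the posterior survival curve at $y_n=\tau+h_n-h_n^{3/4}$. On the event (2.5), $1-F_\theta(y_n\mid A)$ differs from the true cure fraction of the group by at most
$$P_{\theta_*}(y_n<Y<\infty\mid Z\in A)+C\exp(-ch_n^{3/2}).$$
This tends to zero for every fixed $\theta_*$ in the theorem. If $H_*$ also meets the mean and variance restrictions of $\mathcal V$, Chebyshev's inequality bounds it by $\{1+o(1)\}\sigma_H^2/h_n^2$.

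## 3 Illustrations for Standard Kernels

At scale $\sigma$, the normal, extreme value, logistic and Laplace kernels have transforms
$$e^{-\sigma^2\omega^2/2},\qquad \Gamma(1-i\sigma\omega),\qquad |\Gamma(1-i\sigma\omega)|^2=\frac{\pi\sigma\omega}{\sinh\pi\sigma\omega},\qquad \frac1{1+\sigma^2\omega^2}.$$
All four satisfy (A2). For the second and third, $w'(\omega)$ equals $\pi\sigma/2+O(1/\omega)$ and $\pi\sigma+O(1/\omega)$ respectively, so $\Omega_n$ is of order $\log n$. Equation (2.2) gives Table 1.

Table 1: Additional follow-up on the log scale, and asymptotic minimax risk for the cure fraction.

| Kernel (components of $T$) | $h_n$ | $R_n^{\rm cure}(\mathcal V)$ |
|---|---|---|
| Normal (lognormal) | $(2/\pi)\sigma\sqrt{\log n}$ | $\pi^2\sigma_H^2/(8\sigma^2\log n)$ |
| Logistic (log-logistic) | $2\sigma\log\log n+O(1)$ | $\sigma_H^2/\{8\sigma^2(\log\log n)^2\}$ |
| Extreme value (Weibull) | $\sigma\log\log n+O(1)$ | $\sigma_H^2/\{2\sigma^2(\log\log n)^2\}$ |
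| Laplace (log-Laplace) | tends to $2\sigma$ | bounded away from zero |

On the original time scale, the horizon is the length of the study multiplied by $e^{h_n}$. For the normal kernel with $\sigma=0.5$, this factor is $2.0$ at $n=139$, the size of the breast cancer trial analysed by Ghosh and Krachey (2021). At $n=10^6$ it is $3.3$. These figures evaluate an asymptotic formula and are not finite-sample guarantees.

## 4 Conclusion

Under (A1) and (A2), the single quantity $h_n$ determines how far the survival curve can be extrapolated and, over the classes considered, how well the cure fraction can be estimated. Kernels that fit the observed period equally well can give very different values of $h_n$. The choice of kernel and of its smallest scale is therefore a substantive assumption about late failures, and all our guarantees require the mixture model to hold beyond the end of the study.

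Theorem 3 concerns the posterior survival curve. It leaves open the behaviour of the posterior of $\gamma$ itself. We have also not studied the extra information that a parametric link can supply when the covariate effects are nonzero.

## References

Batenkov, D., Demanet, L., and Mhaskar, H. N. (2019), "Stable Soft Extrapolation of Entire Functions," *Inverse Problems*, 35, 015011.

Beirlant, J., Bladt, M., and Van Keilegom, I. (2025), "Non-parametric Cure Models through Extreme-Value Tail Estimation," arXiv:2504.00243.

Brown, H. J. and Grabovsky, Y. (2024), "On Feasibility of Extrapolation of Completely Monotone Functions," arXiv:2401.15178.

Dokuchaev, N. (2010), "Predictability on Finite Horizon for Processes with Exponential Decrease of Energy on Higher Frequencies," *Signal Processing*, 90, 696–701.

Donoho, D. L. and Liu, R. C. (1991), "Geometrizing Rates of Convergence, II," *Annals of Statistics*, 19, 633–667.

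Dym, H. and McKean, H. P. (1976), *Gaussian Processes, Function Theory, and the Inverse Spectral Problem*, New York: Academic Press.

Escobar-Bach, M., Maller, R., Van Keilegom, I., and Zhao, M. (2022), "Estimation of the Cure Rate for Distributions in the Gumbel Maximum Domain of Attraction under Insufficient Follow-up," *Biometrika*, 109, 243–256.

Escobar-Bach, M. and Van Keilegom, I. (2019), "Non-parametric Cure Rate Estimation under Insufficient Follow-up by Using Extremes," *Journal of the Royal Statistical Society, Series B*, 81, 861–880.

Garnett, J. B. (1981), *Bounded Analytic Functions*, New York: Academic Press.

Ghosal, S. and van der Vaart, A. W. (2001), "Entropies and Rates of Convergence for Maximum Likelihood and Bayes Estimation for Mixtures of Normal Densities," *Annals of Statistics*, 29, 1233–1263.

Ghosh, S. K. and Krachey, E. (2021), "A Bayesian Semiparametric Accelerated Failure Time Cure Rate Model for Censored Data," *Journal of Statistical Research*, 55, 101–125.

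Maller, R. A. and Zhou, S. (1992), "Estimating the Proportion of Immunes in a Censored Sample," *Biometrika*, 79, 731–739.

Orlitsky, A., Suresh, A. T., and Wu, Y. (2016), "Optimal Prediction of the Number of Unseen Species," *Proceedings of the National Academy of Sciences*, 113, 13283–13288.

Polyanskiy, Y. and Wu, Y. (2019), "Dualizing Le Cam's Method for Functional Estimation, with Applications to Estimating the Unseens," arXiv:1902.05616.

Schwartz, L. (1965), "On Bayes Procedures," *Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete*, 4, 10–26.

Taylor, J. M. G. (1995), "Semi-Parametric Estimation in Failure Time Mixture Models," *Biometrics*, 51, 899–907.

Wiener, N. (1949), *Extrapolation, Interpolation, and Smoothing of Stationary Time Series*, Cambridge, MA: MIT Press.

## A Proof of Theorem 1

Throughout, $c$ and $C$ are positive constants that may change from line to line and do not depend on $n$ or $\Omega$. The number $\Omega$ is taken sufficiently large. We write $K*m(y)=\int K(y-\mu)\,m(d\mu)$.

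By (A2), $k$ has moments of all orders, $w(\omega)\le C\omega^2$, $|w'(\omega)|\le C|\omega|$, and $w(\omega)\to\infty$. Hence $h(\Omega)\le Cw(\Omega)^{1/2}\le C\Omega$. Moreover $v$ is smooth and bounded, and $v^{(j)}(\omega)=O\{(1+|\omega|)^{-1}\}$ for each $j\ge1$.

We use two standard facts (Garnett, 1981).

First, by the Paley–Wiener theorem, $\mathbb H^2$ is the Hardy space of $\operatorname{Re}s>0$, with boundary points $s=i\omega$. It is preserved under multiplication by bounded analytic functions.

Second, let $g$ be real, bounded, even and smooth, with $g^{(j)}\in L^2$ for $j\ge1$. Then $\operatorname{Re}P[g]$ is the Poisson integral of $g$, and $P[g](i\omega)=g(\omega)+i\tilde g(\omega)$. Here $\tilde g$ is odd and $\tilde g'$ is, up to sign, the Hilbert transform of $g'$. That transform is an isometry of $L^2$, so

$$\sup|\tilde g^{(j)}|\le\|g^{(j)}\|_2+\|g^{(j+1)}\|_2,\qquad j\ge1. \tag{A.1}$$

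Fix a smooth function $\zeta:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. With $\delta=1/\log\Omega$, put
$$w_\Omega(\omega)=w(\Omega)+\{w(\omega)-w(\Omega)\}\,\zeta\Big(\frac{|\omega|-\Omega}{\delta}\Big),\qquad v_\Omega(\omega)=\frac{w_\Omega(\omega)}{\omega^2},$$
$$h_\Omega=\frac1\pi\int v_\Omega,\qquad G(s)=\exp\{-P[w_\Omega](s)\}.$$
Then $|w_\Omega'|\le C\Omega$ and $\min\{w,w(\Omega)\}\le w_\Omega\le\min\{w,w(\Omega+\delta)\}$. Consequently

$$h(\Omega)\le h_\Omega\le h(\Omega+\delta)\le h(\Omega)+C\delta. \tag{A.2}$$

**Lemma A.1.** *The functions $G$ and $1/G$ are bounded and analytic on $\operatorname{Re}s>0$. For a constant $C_0$ and all $\lambda\ge0$,*

$$|G(\lambda+i\omega)|\le C\exp(-\lambda h_\Omega+C_0\lambda^2), \tag{A.3}$$

$$G(i\omega)=\exp\{-ih_\Omega\omega-w_\Omega(\omega)-i\omega^2\tilde v_\Omega(\omega)\}. \tag{A.4}$$

*For each $j\ge1$, the derivatives $\tilde v_\Omega^{(j)}$ are uniformly bounded and converge uniformly to $\tilde v^{(j)}$ as $\Omega\to\infty$. In particular, $e^{ih_\Omega\omega}G(i\omega)\to\hat k(\omega)B(\omega)$ pointwise.*

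**Proof of Lemma A.1.** The first claim holds because $w_\Omega$ is bounded. The identity
$$\frac{\xi^2s}{s^2+\xi^2}=s-\frac{s^3}{s^2+\xi^2}$$
gives $P[w_\Omega](s)=h_\Omega s-s^2P[v_\Omega](s)$, and hence (A.4).

The function $\min\{w,w(\Omega)\}$ is even and nondecreasing in $|\omega|$, so its Poisson integral at $\lambda+i\omega$ is smallest at $\omega=0$. By the same identity, the value there is at least $\lambda h(\Omega)-\lambda^2\sup v$. Together with (A.2), this proves (A.3).

The difference $v_\Omega-v$ vanishes on $[-\Omega,\Omega]$. For $j\ge1$, its $j$th derivative is $O(\Omega^{-1}\delta^{1-j})$ when $\Omega\le|\omega|\le\Omega+\delta$, and $O(1/|\omega|)$ beyond. These derivatives therefore tend to zero in $L^2$. The remaining claims follow from (A.1) and $\tilde v_\Omega(0)=\tilde v(0)=0$. ∎

The next lemma shows that agreement on the observed period propagates to the horizon.

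**Lemma A.2.** *Let $m$ be a signed measure with $m^\pm(\mathbb R)\le1$, and let $D=K*m$. Suppose that*
$$|D(y)|\le\varepsilon_\Omega:=\Omega^{-1}e^{-w(\Omega+\delta)}\qquad\text{for all }y\le0 .$$

*(a) For all $x\ge0$, $\ \sup_{y\le h_\Omega-x}|D(y)|\le\varepsilon_\Omega+Ce^{-cx^2}$, where $c$ and $C$ depend only on $k$.*

*(b) Along any sequence of such measures with $\Omega\to\infty$, and for $u_\Omega\to u\in\mathbb R$, we have $\limsup|D(h_\Omega+u_\Omega)|\le2\rho(u)$.*

**Proof of Lemma A.2.** Write $h=h_\Omega$ and $e_1(y)=e^{-y}I(y>0)$, and put
$$E=e_1*k*m=D-e_1*D.$$
Then $|E|\le2\varepsilon_\Omega$ on $(-\infty,0]$, and $E+E'=D'$. Let
$$\chi(y)=\Big\{\frac{\sin(y/2\Omega^2)}{y/2\Omega^2}\Big\}^2,\qquad V=\chi E .$$
The function $\chi$ is the characteristic function of a probability law on $[-\Omega^{-2},\Omega^{-2}]$, and $\|\chi\|_2\le C\Omega$. Thus $\hat V$ is an average of translates of $\hat k\hat m/(1+i\omega)$ by at most $\Omega^{-2}$. Since $w\ge w_\Omega$ and $|w_\Omega'|\le C\Omega$,
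$$|\hat V(\omega)|\le C|G(i\omega)|/(1+|\omega|).$$

Split $V=V_-+V_+$ at the origin. We have $\|V_-\|_2\le C\Omega\varepsilon_\Omega\le C\inf_\omega|G(i\omega)|$, and therefore $\|\hat V_+/G\|_2\le C$. As $1/G$ is bounded and analytic, it follows that

$$\hat V_+=G\hat M\quad\text{for a causal function }M\text{ with }\|M\|_2\le C. \tag{A.5}$$

(a) Plancherel's theorem on the line $\operatorname{Re}s=\lambda$ and (A.3) give
$$\int_0^\infty e^{-2\lambda y}V(y)^2dy\le C\exp(-2\lambda h+2C_0\lambda^2).$$
For $0\le y\le h$, take $\lambda=(h-y)/(2C_0)$. Since also $\varepsilon_\Omega\le Ce^{-ch^2}$, we obtain $\int_{y-1}^yV^2\le Ce^{-c(h-y)^2}$.

Because $k$ is bounded, $V$ is uniformly bounded and uniformly Lipschitz. Hence $|V(y)|^3\le C\int_{y-1}^yV^2$. Also $\chi\ge1/2$ on $[0,h]$, because $h\le C\Omega$. Therefore $|E(y)|\le Ce^{-c(h-y)^2}$ on $[0,h]$. The claim follows from
$$D(y)=D(0)-E(0)+E(y)+\int_0^yE .$$

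(b) Take a subsequence that realizes the upper limit. By Helly's theorem we may assume that $m(-\infty,h+y]\to c_0+m_\infty(-\infty,y]$ for almost all $y$, where $c_0$ is a real number and $m_\infty^\pm(\mathbb R)\le1$. Then $D(h+\cdot)\to c_0+K*m_\infty$ locally uniformly. Letting $y\to-\infty$ and using (a) shows that $c_0=0$.

The functions $V_+(h+\cdot)$ are bounded in $L^2$ and converge boundedly and pointwise to $e_1*k*m_\infty$. They therefore converge weakly in $L^2$. We may also assume that $M$ converges weakly to a causal function $M_\infty$. Multiply (A.5) by $e^{ih\omega}$ and take weak limits, using $|G|\le1$ and Lemma A.1. This gives
$$\hat k\hat m_\infty/(1+i\omega)=\hat kB\hat M_\infty .$$
Since $\hat k$ has no zeros, $\pm m_\infty\in\mathcal I$. Hence $|K*m_\infty(u)|\le2\rho(u)$. ∎

We next construct perturbations that the data cannot detect. Fix an integer $J\ge3$ and put $\|g\|_{(J)}^2=\int(1+y^2)^Jg(y)^2dy$. This norm dominates a multiple of the $L^1$ norm. For $W>0$, let $g_W$ be the gamma density with $\hat g_W=(1+i\omega/W)^{-2J-2}$, and define $q_W$ by $\hat q_W=B\hat g_W$.

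**Lemma A.3.** *Fix $W>0$, and let $S=1$ or $S=\bar B$. There are real functions $q$ and $r$, depending on $\Omega$, such that $\int q=1$ and $\|r\|_{(J)}=o(e^{-w(\Omega)})$ as $\Omega\to\infty$, with the following properties.*

*(a) If $S=1$, then $k*q+r$ is the causal function with transform $G\hat g_W$, and $\|q(h_\Omega+\cdot)-q_W\|_{(J)}\to0$.*

*(b) If $S=\bar B$, then $(k*q+r)*m$ is causal for every $m\in\mathcal I$, and $\|q(h_\Omega+\cdot)-g_W\|_{(J)}\to0$.*

*Moreover, $\|q_W\|_{(J)}<\infty$, $\ q_W\in\mathcal I$, $\ \int q_W=1$, and $\|q_W\|_1\to1$ as $W\to0$.*

**Proof of Lemma A.3.** Let $\zeta_\Omega(\omega)=\zeta\{\Omega(|\omega|-\Omega)+1\}$. It equals $1$ for $|\omega|\le\Omega-1/\Omega$ and $0$ for $|\omega|\ge\Omega$. Define
$$\hat q=GS\hat g_W\zeta_\Omega/\hat k,\qquad \hat r=GS\hat g_W(1-\zeta_\Omega).$$
Both transforms are Hermitian, so $q$ and $r$ are real, and $\hat q(0)=1$. The transform of $k*q+r$ is $GS\hat g_W$. For $S=1$ it lies in $\mathbb H^2$. For $S=\bar B$ and $m\in\mathcal I$, its product with $\hat m$ is
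$$\{G\,(1+i\omega)\hat g_W\}\cdot\{\hat m\bar B/(1+i\omega)\}\in\mathbb H^2 .$$
This proves the causality statements.

By (A.4), the transform of $q(h_\Omega+\cdot)$ is $B_\Omega S\hat g_W\zeta_\Omega$, where
$$B_\Omega=\exp\{-i\omega^2\tilde v_\Omega-i\operatorname{Im}\log\hat k\}.$$
The function $B$ has the same form with $\tilde v$ in place of $\tilde v_\Omega$. By Lemma A.1 and (A2), the $j$th derivatives of $B_\Omega$, $S$ and $\zeta_\Omega$ are $O\{(1+|\omega|)^{2j}\}$, uniformly in $\Omega$. So the derivatives of $B_\Omega S\hat g_W\zeta_\Omega$ of order at most $J$ are bounded by $C(1+|\omega|)^{-2}$. They converge pointwise to those of $BS\hat g_W$. Dominated convergence and Plancherel's theorem give both limits in the norm $\|\cdot\|_{(J)}$.

On the support of $\hat r$ we have $|\omega|\ge\Omega-1/\Omega$. There $|G(i\omega)|\le Ce^{-w(\Omega)}$, and by (A.4) each derivative of $\log G(i\omega)$ is $O(\omega^2)$. For $j\le J$, it follows that
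$$|\hat r^{(j)}(\omega)|\le Ce^{-w(\Omega)}\omega^{-2}I(|\omega|\ge\Omega-1).$$
This proves the bound on $r$.

The statements $q_W\in\mathcal I$ and $\int q_W=1$ are immediate. Finally, let $g=q_W-g_W$, so that $\hat g=(B-1)\hat g_W$. Since $B(0)=1$ and $|B'|\le C(1+|\omega|)^2$, we have $\|\hat g\|_2\le CW^{3/2}$ and $\|\hat g'\|_2\le CW^{1/2}$ for $W\le1$. Carlson's inequality $\|g\|_1^2\le C\|\hat g\|_2\|\hat g'\|_2$ then gives $\|g\|_1\le CW$. ∎

The last two lemmas are versions of the usual reduction to a modulus of continuity (Donoho and Liu, 1991).

**Lemma A.4.** *Let $\tau=0$ and fix $\eta>0$. Let $\nu_0,\nu_1$, which may depend on $n$, have mass at most $1-\eta$, and put $f_j=k*\nu_j$. Suppose that*

$$n\int_{-\infty}^0\frac{(f_1-f_0)^2}{f_0+f_1}\to0 . \tag{A.6}$$

*Then the total variation distance between the two laws of the sample tends to zero. Consequently, every estimator of a functional $\psi$ has risk at least $\{1/2-o(1)\}|\psi(\nu_1)-\psi(\nu_0)|$ at $\nu_0$ or at $\nu_1$.*

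**Proof of Lemma A.4.** An observation is almost surely a function of $\min(Y,0)$ and $U$. By the Cauchy–Schwarz inequality, $\{F_{\nu_1}(0)-F_{\nu_0}(0)\}^2$ is at most twice the integral in (A.6). Both laws of $\min(Y,0)$ have an atom of size at least $\eta$ at zero. Their squared Hellinger distance is therefore $o(1/n)$, which proves the first claim. The second is Le Cam's two-point inequality. ∎

Put $\epsilon_n=n^{-1/2}\log^3n$. Choose $\tau_n\uparrow\tau$ with $P(U\ge\tau_n)\ge(\log n)^{-1/2}$ for large $n$. Call $\nu_0$ and $\nu_1$ *close* if $\sup_{y\le\tau_n}|F_{\nu_1}(y)-F_{\nu_0}(y)|\le2\epsilon_n$.

**Lemma A.5.** *(a) For each class $\mathcal C$ considered above, and for $\psi(\nu)=F_\nu(y)$ or $\psi(\nu)=\nu(\mathbb R)$, the minimax risk is at most*
$$\tfrac12\sup\{|\psi(\nu_1)-\psi(\nu_0)|:\ \nu_0,\nu_1\in\mathcal C\text{ close}\}+o(1/n).$$

*(b) Choose $\Omega$ so that $\varepsilon_\Omega=2\epsilon_n$. Then Lemma A.2 applies to the difference of any close pair, with the origin moved to $\tau_n$, and $\tau_n+h_\Omega=\tau+h_n+o(1)$.*

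**Proof of Lemma A.5.** (a) With $\pi_U(y)=P(U\ge y)$, let
$$F_n(y)=\frac1n\sum_{i=1}^n\frac{\Delta_iI(Y_i\le y)}{\pi_U(Y_i)},\qquad y\le\tau_n .$$
This estimator is unbiased for $F_\nu(y)$, and its summands are bounded by $(\log n)^{1/2}$. Apply Hoeffding's inequality at $n+1$ points between which $F_\nu$ increases by at most $1/n$, and use monotonicity. Uniformly in $\nu$, this gives

$$P_\nu\Big\{\sup_{y\le\tau_n}|F_n(y)-F_\nu(y)|\ge\epsilon_n\Big\}\le C\exp(-c\log^5n). \tag{A.7}$$

Estimate $\psi$ by the midpoint of its range over $\{\nu\in\mathcal C:\sup_{y\le\tau_n}|F_n-F_\nu|<\epsilon_n\}$, and by $1/2$ if this set is empty. Any two members of the set are close, and by (A.7) it contains the true $\nu$ with probability $1-o(1/n)$.

(b) We have $w(\Omega_n)-w(\Omega+\delta)=\log(2\Omega\log^3n)$. Also $\Omega\ge c\sqrt{\log n}$, because $w(\omega)\le C\omega^2$. By (2.2),
$$0\le h_n-h(\Omega+\delta)\le\frac{2\log(2\Omega\log^3n)}{\pi\Omega}\to0 .$$
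Now use (A.2). ∎

**Proof of Theorem 1.** Translate so that $\tau=0$. The function $\rho$ is continuous because $K$ is Lipschitz. It is nondecreasing because $\mathcal I$ is invariant under shifts to the right. Clearly $\rho\le1/2$, and the choice $m=q_W/\|q_W\|_1$ with $W\to0$ shows that $\rho(+\infty)=1/2$.

Let $u_n\to u\in[-\infty,\infty]$. For finite $u$, Lemmas A.5 and A.2(b) give $\limsup R_n(h_n+u_n)\le\rho(u)$. By Lemma A.2(a), the same upper limit is at most $Ce^{-cu^2}$ for $u<0$, and is zero for $u=-\infty$. It never exceeds $1/2$.

For the lower bound, fix a nonzero $m$ as in (2.3), $W>0$ and $0<\eta<1/4$. Take $q$ and $r$ from Lemma A.3(b) with $\Omega=\Omega_n$, so that $\|r\|_{(J)}^2=o(1/n)$. Then $(q*m)(h_\Omega+\cdot)\to g_W*m$ in $L^1$, and so $\int(q*m)^\pm\le1+o(1)$.

Let $b$ be the probability density proportional to $(1+\mu^2)^{-2}$. Let $\nu_1$ and $\nu_0$ have the densities
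$$(1-4\eta)(q*m)^++\eta\,b*|m|\qquad\text{and}\qquad(1-4\eta)(q*m)^-+\eta\,b*|m| .$$
Their masses are at most $1-\eta$ for large $n$. Causality gives $|f_1-f_0|\le|r*m|$ almost everywhere on $(-\infty,0]$. By the Cauchy–Schwarz inequality,
$$(r*m)^2\le\Big(\frac{r^2}{k*b}*|m|\Big)\,(k*b*|m|).$$
Since $f_0\ge\eta\,k*b*|m|$ and $k*b(y)\ge c(1+y^2)^{-2}$, condition (A.6) holds. Lemma A.4 and (A.2) give
$$\liminf R_n(h_n+u_n)\ge\tfrac12(1-4\eta)\,K*g_W*m(u),$$
where the convolution is read as $m(\mathbb R)$ when $u=\infty$. Let $W\to\infty$ and $\eta\to0$, and take the supremum over $m$. The lower limit is then at least $\rho(u)$.

It follows that $\rho(u)\le Ce^{-cu^2}$ for $u<0$, so $\rho(-\infty)=0$. We have shown that $R_n(h_n+u_n)\to\rho(u)$ for every $u\in[-\infty,\infty]$, which is uniform convergence.

For the normal kernel, $v=\sigma^2/2$ is constant, so $B=1$. Then $m\in\mathcal I$ if and only if $e_1*m$ is causal, that is, if and only if $m$ is supported on $[0,\infty)$. The supremum in (2.3) is attained by the unit mass at zero. Finally, $\Omega_n=\sqrt{\log n}/\sigma$ and $h(\Omega)=2\sigma^2\Omega/\pi$. ∎

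## B Proof of Theorem 2

A translation preserves the form of the three classes and the stated asymptotics, so we take $\tau=0$.

Choose $x_0>0$ with $\int_{-x_0}^{x_0}k>0$. Let $b_0$ be the probability density proportional to $(1+\mu^2)^{-2}I(\mu\le x_0)$. It has finite variance, and $k*b_0(y)\ge c(1+y^2)^{-2}$ for $y\le0$. Let $r$ come from Lemma A.3 with $\Omega=\Omega_n$. Then (A.6) holds whenever both measures dominate a fixed positive multiple of $b_0$ and, for some $d\in[1,2]$,

$$|f_1(y)-f_0(y)|\le|r(y/d)|\quad\text{for almost all }y\le0. \tag{B.1}$$

**Upper bounds in (a).** Let $\Psi_n=\Psi(h_n)$ for $\mathcal T$ and $\Psi_n=\sigma_H^2/h_n^2$ for $\mathcal V$. Put $y_n=h_n-h_n^{3/4}$. Uniformly over either class,
$$0\le\nu(\mathbb R)-F_\nu(y_n)\le\nu(h_n-2h_n^{3/4},\infty)+1-K(h_n^{3/4})\le\{1+o(1)\}\Psi_n .$$
The last step uses regular variation or Chebyshev's inequality, and the fact that $k$ has moments of all orders. For a close pair, Lemma A.2(a) gives
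$$|F_{\nu_1}(y_n)-F_{\nu_0}(y_n)|\le2\epsilon_n+C\exp(-ch_n^{3/2}).$$
This is $o(\Psi_n)$, since $h_n\le C\sqrt{\log n}$. Hence $|\nu_1(\mathbb R)-\nu_0(\mathbb R)|\le\{1+o(1)\}\Psi_n$, and Lemma A.5 gives the result.

**Lower bounds in (a).** Fix a small $\eta>0$. For $\mathcal T$, choose $J$ so that $J-1$ exceeds the absolute value of the index of $\Psi$. Choose $W$ with $\|q_W\|_1\le1+\eta$. Take $q$ from Lemma A.3(a) with $\Omega=\Omega_n$, and write $h=h_\Omega=h_n+o(1)$. For large $n$ and all $x\ge1$,

$$\int q^+\le1+\eta,\quad \int q^-\le\eta,\quad \int t^2|q(h+t)|\,dt\le C,\quad \int_x^\infty|q(h+t)|\,dt\le Cx^{1-J}. \tag{B.2}$$

In both constructions below, $\nu_1-\nu_0$ has density $aq$ with $0<a\le1$. Thus (B.1) holds, and the cure fractions differ by $a$.

For $\mathcal T$, let $a=(1-2\eta)\Psi(h)$, and let $\nu_1$ and $\nu_0$ have the densities $aq^\pm+\Psi(x_0)b_0/4$. For large $n$ we check the tail condition in three ranges.

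- For $x\le x_0$, the total masses are at most $\Psi(x_0)/2$.
- For $x_0<x\le h+h^{3/4}$, the tails are at most $a(1+\eta)\le(1-\eta)\Psi(h)\le\Psi(x)$.
- For larger $x$, the tails are at most $C\Psi(h)(x-h)^{1-J}$. Potter's bound gives $\Psi(x)\ge c\Psi(h)(x/h)^{1-J}$, which is larger because $(x-h)h/x\ge h^{3/4}/2\to\infty$.

Both measures therefore lie in $\mathcal T$, and Lemma A.4 bounds the risk below by $\{1/2-o(1)\}a$. Let $\eta\to0$.

For $\mathcal V$, let $\mu_0$ be an interior point of the interval of allowed means, and let $a=(1-3\eta)\sigma_H^2/h^2$. Put
$$\nu_1=aq^++\eta_1b_0+c_n\delta_{\mu_0},\qquad \nu_0=aq^-+\eta_1b_0+c_n\delta_{\mu_0},$$
where $\delta_{\mu_0}$ is the unit mass at $\mu_0$ and $c_n$ makes $\nu_1(\mathbb R)=1-\eta$. By (B.2), the normalized measures have means $\mu_0+O(\eta_1)+o(1)$. Their variances are at most
$$\frac{(1-3\eta)(1+\eta)}{1-\eta}\,\sigma_H^2+O(\eta_1)+o(1).$$
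For a small fixed $\eta_1>0$ and large $n$, the means are allowed and the variances are below $\sigma_H^2$.

In each measure, now move mass $n^{-3}$ from $\mu_0$ to two points symmetric about $\mu_0$, chosen so that the variance equals $\sigma_H^2$. This preserves masses and means. It changes each law of the sample by at most $n^{-2}$ in total variation. The two-point bound of Lemma A.4 therefore still gives risk at least $\{1/2-o(1)\}a$. Let $\eta\to0$.

**Part (b).** Now $h$ is bounded. By (B.2), both constructions remain in their classes when $a$ is a sufficiently small positive constant. The risks are at least $a/2-o(1)$.

**Upper bound in (c).** Rescale so that $\sigma=1$, and let $\phi$ be the standard normal density. Let $m$ be the difference of a close pair in $\mathcal M$, with the origin moved to $\tau_n$. Put $D=\Phi*m$, and let $h=h_\Omega$ be as in Lemma A.5(b). We have
$$e^{\kappa y}\phi(y-\mu)=e^{\kappa\mu+\kappa^2/2}\phi(y-\mu-\kappa).$$
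Hence $D_\kappa(y)=\int_{-\infty}^ye^{\kappa t}dD(t)$ equals $\Phi*m_\kappa(y)$ for a signed measure $m_\kappa$ of total variation at most $C$. Integration by parts gives $|D_\kappa|\le4\epsilon_n$ on $(-\infty,0]$. Applying Lemma A.2(a) to a fixed multiple of $m_\kappa$ yields
$$|D_\kappa(y)|\le C\epsilon_n+C\exp\{-c(h-y)_+^2\}\qquad\text{for all }y .$$
Therefore
$$m(\mathbb R)=D(0)-D_\kappa(0)+\kappa\int_0^\infty e^{-\kappa y}D_\kappa(y)\,dy=O(e^{-\kappa h}),$$
and Lemma A.5 applies.

**Lower bound in (c).** Take $q$ and $r$ from Lemma A.3(a) with $W=1$ and $\Omega=\Omega_n$. Put $h=h_\Omega$ and $q_0=q(h+\cdot)$. Define $d>1$ by $d^{-2}+\kappa/h=1$, so that $dh=h+O(1)$. Completing the square shows that

$$\exp\Big(-\kappa t-\frac{\kappa t^2}{2h}\Big)(\phi*q_0)(t/d)=(\phi*m)(t), \tag{B.3}$$

where $m$ is the image, under $x\mapsto\mu=x/d-\kappa$, of the measure
$$\exp\Big(-\frac{\kappa x^2}{2h}-\kappa\mu-\frac{\kappa^2}2\Big)q_0(x)\,dx .$$
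Thus $\int e^{\kappa\mu}d|m|\le C$ and $|m|(\mathbb R)\le Ce^{\kappa h/2}$. The exponential factor in (B.3) is at most $e^{\kappa h/2}$.

Let $a=a_0e^{-\kappa dh}$. Form $\nu_1$ and $\nu_0$ by shifting $am^+$ and $am^-$ to the right by $dh$ and adding $a_0b_0$ to each. For a small fixed $a_0$, both measures lie in $\mathcal M$ and have mass at most $1/2$. For $y=t+dh\le0$, causality gives $(\phi*q_0)(t/d)=-r(y/d)$, so (B.1) holds. By Lemma A.4, it remains to show that $m(\mathbb R)$ is bounded away from zero.

Put $f=(\phi*q+r)(h+\cdot)$ and integrate (B.3) over $t$. Replacing $\phi*q_0$ by $f$ changes the integral by $O(e^{\kappa h/2}\|r\|_1)=o(1)$. By Lemma A.3, $f\to\phi*g_1$ in $L^1$. By (A.3) and Plancherel's theorem, $\int e^{-2\lambda t}f(t)^2dt$ is bounded in $n$ for each fixed $\lambda>0$. With $\lambda=3\kappa$, this makes the left tail of the integral uniformly small. The exponential factor is at most one for $t\ge0$. Hence
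$$m(\mathbb R)\to\int e^{-\kappa t}(\phi*g_1)(t)\,dt>0 .$$
The risk is therefore at least $ca\ge ce^{-\kappa h_n}$. ∎

## C Proof of Theorem 3

The proof combines the testing argument of Schwartz (1965) with moment matching as in Ghosal and van der Vaart (2001). Let $\Pi$ be the prior, $P_\theta$ the law of one observation, and $k_\sigma$ the kernel at scale $\sigma$. All bounds are uniform over the stated set of true values.

**Lemma C.1.** *There is a set $\mathcal B_n$ of parameters with $\Pi(\mathcal B_n)\ge\exp(-C\log^4n)$ on which $\|P_\theta-P_{\theta_*}\|_{TV}\le Cn^{-2}$.*

**Proof of Lemma C.1.** Let $L$ be a large constant multiple of $\log n$. Move the mass of $H_*$ outside $[-L,L]$ to the nearer endpoint. The mass moved on the left is at most $\Lambda e^{-L}$. A component located at $\mu\ge L$ fails before $\tau$ with probability at most $Ce^{-cL}$. The law of an observation thus changes by $O(n^{-2})$.

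Each of the three kernels is analytic in a strip, with uniformly bounded $L^1$ norms on horizontal lines. By Cauchy's estimate there is $\ell>0$ such that $\|k_\sigma^{(j)}\|_1\le Cj!(e\ell)^{-j}$ for all $j$ and all $\sigma\ge\sigma_0$.

Divide $[-L,L]$ into $O(\log n)$ intervals of length at most $\ell$, and let $j_n=\lceil2\log n\rceil$. By Carathéodory's theorem, the mixing measure on each interval can be replaced by one with at most $j_n$ atoms and the same moments of orders $0,\dots,j_n-1$. By Taylor's formula, the mixture density changes by at most $Ce^{-j_n}\le Cn^{-2}$ in $L^1$.

Group the atoms into cells $I_1,\dots,I_N$ of a grid of mesh $n^{-2}$, with weights $x_1,\dots,x_N$. Here $N=O(\log^2n)$. Let $I_0$ be the rest of the line, with weight zero. By (A4), $\alpha(I_j)\ge\exp(-C\log^2n)$ for all $j$.

Write $H(I_j)=\Gamma_j/\sum_l\Gamma_l$, where the $\Gamma_j$ are independent gamma variables with shapes $\alpha(I_j)$. The probability that $\Gamma_j$ exceeds the weight of $I_j$ by an amount in $[n^{-3}/2,n^{-3}]$ is at least $c\,\alpha(I_j)n^{-C}$. All these events occur together with probability at least $\exp(-C\log^4n)$. When they do,
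$$H(I_0)+\sum_{j=1}^N|H(I_j)-x_j|\le CNn^{-3}\le n^{-2}.$$

Require in addition that $(\beta,\gamma,\sigma)$ be within $n^{-2}$ of its true value, which has prior probability at least $n^{-C}$. The kernels are Lipschitz in $L^1$ with respect to location and scale, and $Z$ is bounded. Hence $\|P_\theta-P_{\theta_*}\|_{TV}\le Cn^{-2}$ on the resulting set. ∎

**Proof of Theorem 3.** Let $\bar P$ be the average of $P_\theta^n$ under the prior conditioned on $\mathcal B_n$. By Lemma C.1, $\|\bar P-P_{\theta_*}^n\|_{TV}\le C/n$. The likelihood ratio of $\bar P$ to $P_{\theta_*}^n$ is therefore at least $1/2$, except on an event of probability $O(1/n)$. Outside that event, the prior integral of the likelihood ratio is at least $\frac12\exp(-C\log^4n)$.

Let
$$\mathcal U_n=\Big\{\theta:\ \sup_{y\le\tau_n}|F_\theta(y\mid A)-F_{\theta_*}(y\mid A)|>2\epsilon_n\Big\}.$$
Insert the factor $I(Z_i\in A)/Q(A)$ in the summands of $F_n$. Then (A.7) holds for $F_\theta(\cdot\mid A)$, uniformly in $\theta$. Consider the test that rejects when $\sup_{y\le\tau_n}|F_n(y)-F_{\theta_*}(y\mid A)|\ge\epsilon_n$. Its error probabilities, at $\theta_*$ and throughout $\mathcal U_n$, are at most $C\exp(-c\log^5n)$. By Fubini's theorem,
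$$E_{\theta_*}\Pi(\mathcal U_n\mid\text{data})\le O(1/n)+C\exp(C\log^4n-c\log^5n)\to0 .$$

For $\sigma\ge\sigma_0$, the kernel $k_\sigma$ is the convolution of $k_{\sigma_0}$ with a probability measure. This is clear in the normal case. In the extreme value case, let $\sigma>\sigma_0$, let $X$ be standard exponential, and let $X'$ be an independent positive stable variable with Laplace transform $\exp(-t^{\sigma_0/\sigma})$. Then $\sigma_0\log(X/X')$ has the law of $\sigma\log X$. The logistic case follows, because a logistic variable is the difference of two independent extreme value variables.

Every curve $F_\theta(\cdot\mid A)$ therefore has the form (2.1) with kernel $k_{\sigma_0}$. For $\theta\notin\mathcal U_n$, its mixing measure and that of the true curve are close. Lemmas A.5(b) and A.2(a), together with $\epsilon_n\le Ce^{-ch_n^2}$, show that $\theta$ belongs to the set (2.5). ∎
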